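\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Asub}{\mathcal{A}_{\mathrm{sub}}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hq}{\hat{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\gain}{\mathrm{UtilGain}}

\title{A Short Proof of the Nash Solution for Grouped Bandits,\\ with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several groups share the arms of a bandit, some of them must pay for exploration. Baek and Farias proposed dividing this cost by Nash bargaining. Their main theorem states that the policy PF-UCB attains the optimal Nash social welfare on every instance. We give a short analysis of this policy, based on one pathwise count and dominated convergence. The theorem needs a correction: we construct an instance on which it is false, because the policy's tie-breaking rule is discontinuous there. We prove the theorem for the unchanged policy wherever that rule is continuous, which includes almost every instance. We prove it for every instance once a vanishing tolerance is added to the rule. Their theorem that regret-optimal policies are unfair follows in full from the same argument.

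\medskip\noindent
\textit{Key words:} grouped bandits; Nash bargaining; upper confidence bounds; tracking
\end{abstract}

\section{Introduction}

An observation made while serving one group is useful to every group that has access to the same action. The regret from making it falls on one group alone. A learning policy therefore decides who pays for information, as well as how much of it to collect.

\citet{BF} study this decision in the grouped $K$-armed bandit. They measure a group's gain by the regret it saves relative to learning alone. They bound the Nash social welfare (SW) of these gains by the value $Y^*$ of a concave program, which splits the exploration of each arm among the groups. Their policy, PF-UCB, follows the minimum-norm solution of an empirical version of the program. Their main theorem (Theorem~3, in their Section~4.1) asserts that PF-UCB attains $Y^*$ on every instance.\footnote{We refer throughout to the arXiv text with Gaussian rewards. We have not compared it with the journal version.}

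The original proof uses a high-probability form of the Lai--Robbins bound, three arguments over doubly exponential epochs, maximal inequalities, the KL-UCB analysis of \citet{GC}, and a perturbation analysis of polytopes. The proof given here uses none of these.

\subsection{Contributions}

\begin{itemize}
\item \emph{A Short Analysis:} We show that the sampling rule of PF-UCB realizes any convergent sequence of target splits (Theorem~\ref{thm:track}). Apart from the classical lower bound, the tools are the Gaussian tail bound and the convergence theorems for expectations.
\item \emph{A Necessary Correction:} The main theorem cannot be proved exactly as stated. There is an instance on which the welfare of PF-UCB is strictly below $Y^*$ (Proposition~\ref{prop:counter}).
\item \emph{The Nash Solution:} The unchanged policy attains $Y^*$ whenever the minimum-norm solution is continuous at the true means, a property on which the original proof also relies. If the norm is minimized over nearly optimal solutions, the policy attains $Y^*$ on all instances, with no uniqueness or continuity assumption (Theorem~\ref{thm:main}).
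\item \emph{Unfairness of Regret Minimization:} The other central result of \citet{BF}, their Theorem~1, follows in a few lines and without any change (Theorem~\ref{thm:unfair}).
\end{itemize}

\subsection{The Idea on Three Arms}

Suppose two groups share one bad arm, and each has a better private arm. PF-UCB explores the shared arm only while its confidence interval reaches a better arm, and lets a group do so only up to its target share. Once the estimates have converged, these two rules give the desired bound on each sample path.

The difficulty is in taking expectations. On a rare path a private arm is underestimated, and its group makes a long run of greedy mistakes. During such a run, however, some arm of highest UCB typically has a wide confidence interval. Each round then has a fixed positive probability of being spent on exploration. Exploration has a logarithmic budget on every path, so we can charge the mistakes to this budget and apply dominated convergence. We never need to know how rare the bad paths are.

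\subsection{Related Literature}

The model, the policy and the welfare bound are due to \citet{BF}, and we know of no other proof of their main theorem. Proposition~\ref{prop:upper} and the final deduction in Theorem~\ref{thm:unfair} follow their reasoning. They also use, for both of their policies, the fact that a group able to explore arrives with probability bounded below. Lemma~\ref{lem:charge} is a version of that observation. \citet{BG} study a min-max objective in grouped bandits.

Several ingredients are standard. Lemma~\ref{lem:LR} is the bound of \citet{LR}. Its proof, and the tail estimate in Lemma~\ref{lem:greedy}, follow \citet[Chapters~16 and~8]{LS}. Pathwise arguments with integrable random thresholds appear in \citet{QKR}, and an almost sure analysis of UCB appears in \citet{FG}.

The failure we exhibit also has precedents. \citet{MV} show that the set of equilibrium allocations of a linear Fisher market need not vary continuously with the utilities. \citet{DK} observe that the `D-tracking' rule of \citet{GK} can miss a convex set of optimal allocations when its targets oscillate, and give numerical evidence that this happens in a bandit. Our counterexample establishes this mechanism for PF-UCB. Our repair is Tikhonov's regularization idea. Related devices are used by \citet{VG} for structured bandits and by \citet{XMWX} for matching bandits.

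\subsection{Roadmap}

Section~\ref{sec:model} recalls the model and proves the welfare bound. Section~\ref{sec:nash} states and proves the main theorem. Section~\ref{sec:unfair} treats regret-optimal policies, and Section~\ref{sec:end} concludes. The counterexample is in Appendix~\ref{app:counter}, and no other proof depends on it.

\section{The Bargaining Problem for Grouped Bandits}\label{sec:model}

\subsection{Grouped $K$-armed Bandits}

There are $K$ arms and $G$ groups. Group $g$ has access to a nonempty set $\cA^g$ of arms, and the set $\cG_a$ of groups with access to arm $a$ is nonempty. In round $t$ a group $g_t$ arrives, independently of the past, with $\Pr(g_t=g)=p_g\ge p_{\min}>0$. The policy then pulls an arm $A_t\in\cA^{g_t}$. The successive rewards of arm $a$ are independent $\mathrm{Normal}(\theta(a),1)$ variables. The unknown means $\theta(a)\in(0,1)$ are distinct. For $a\in\cA^g$, put
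\[
\OPT(g)=\max_{b\in\cA^g}\theta(b),\qquad
\Delta^g(a)=\OPT(g)-\theta(a),\qquad
\delta(a)=\min_{h\in\cG_a}\Delta^h(a).
\]
The arms that are best for no group form the set $\Asub=\{a:\delta(a)>0\}$. Let $J(a)=2/\delta(a)^2$ for $a\in\Asub$, and $J(a)=0$ otherwise.

Let $N^g_t(a)$ count the pulls of $a$ by $g$ before round $t$, and let $N_t(a)=\sum_g N_t^g(a)$. The regret of group $g$ before round $T$ is $R^g_T=\sum_{a\in\cA^g}\Delta^g(a)\,\E N^g_T(a)$, and $R_T=\sum_gR^g_T$. A policy is \emph{consistent} if $R_T=o(T^\beta)$ for every instance and every $\beta>0$.

\subsection{Nash Social Welfare}

A group that learns alone faces a classical bandit. Its optimal regret is $(D^g+o(1))\log T$, where $D^g=\sum_{a:\Delta^g(a)>0}2/\Delta^g(a)$ (\citealp{LR}; see also Remark~\ref{rem:alone}). The utility gains and the welfare of a policy $\pi$ are thus
\[
\gain^g(\pi)=D^g-\limsup_{T\to\infty}\frac{R_T^g}{\log T},
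\qquad
SW(\pi)=\sum_g\log\gain^g(\pi),
\]
with $\log x=-\infty$ for $x\le0$. A \emph{Nash solution} maximizes $SW$ among consistent policies on every instance.

A \emph{split} is a vector $q=(q^g(a))$ that is a probability distribution on $\cG_a$ for each $a\in\Asub$, and is zero elsewhere. Let $Q$ be the polytope of splits, and define
\begin{equation}\label{eq:program}
C^g(q)=\sum_{a\in\cA^g}\Delta^g(a)q^g(a)J(a),\qquad
V(q)=\prod_g\bigl(D^g-C^g(q)\bigr)^+,\qquad
Y^*=\max_{q\in Q}\log V(q).
\end{equation}
Since $\log V$ is concave, there is a unique maximizer $q_*$ of least Euclidean norm. These definitions make sense with any $\vartheta\in\mathbb{R}^K$ in place of $\theta$. We then write $\delta(a,\vartheta)$, $Q(\vartheta)$, $V(q,\vartheta)$, $q_*(\vartheta)$, and so on.

\subsection{Upper Bound on Welfare}

\begin{proposition}\label{prop:upper}
For each consistent policy $\pi$ there is a split $q$ with $\gain^g(\pi)\le D^g-C^g(q)$ for all $g$. In particular, $SW(\pi)\le Y^*$.
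\end{proposition}

This rests on the usual lower bound, whose proof we include.

\begin{lemma}\label{lem:LR}
Every consistent policy satisfies $\liminf_T \E N_T(a)/\log T\ge J(a)$ for $a\in\Asub$.
\end{lemma}

\begin{proof}
Choose $g$ with $\Delta^g(a)=\delta(a)$. Form an instance $\theta'$ by raising $\theta(a)$ slightly above $\OPT(g)$. Let $P$ and $P'$ be the two laws of the history before round $T$, and let $E=\{N_T^g(a)\ge p_gT/2\}$. Consistency and Markov's inequality give $P(E)=o(T^{\beta-1})$. On $E^c$, either $g$ arrives fewer than $3p_gT/4$ times, which is exponentially unlikely, or it makes at least $p_gT/4$ pulls that are suboptimal under $\theta'$. Hence $P'(E^c)=o(T^{\beta-1})$ as well. The Bretagnolle--Huber inequality and the chain rule for relative entropy \citep[Theorem~14.2 and Lemma~15.1]{LS} give
\[
P(E)+P'(E^c)\ \ge\ \tfrac12e^{-\mathrm{KL}(P,P')}
=\tfrac12\exp\bigl(-\E N_T(a)\,(\theta'(a)-\theta(a))^2/2\bigr).
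\]
Take logarithms, divide by $\log T$, and let $T\to\infty$, $\beta\downarrow0$ and $\theta'(a)\downarrow\OPT(g)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Along some subsequence of horizons, the ratios $\E N^g_T(a)/\E N_T(a)$ for $a\in\Asub$ converge to a split $q$. Lemma~\ref{lem:LR} then gives $\limsup_T R_T^g/\log T\ge C^g(q)$ for all $g$.
\end{proof}

\section{The Nash Solution}\label{sec:nash}

We describe the policies and state the results first. We then analyze the sampling rule, and finally its targets.

\subsection{Policies and Main Theorem}

Let $\bar Y_n(a)$ be the average of the first $n$ rewards of $a$. Let $f(t)=\log t+3\log\log t$, and set
\[
\hth_t(a)=\bar Y_{N_t(a)}(a),\qquad r_t(a)=\sqrt{2f(t)/N_t(a)},\qquad \UCB_t(a)=\hth_t(a)+r_t(a).
\]
To fix the initial rounds, take $f(t)=f(3)$ for $t<3$, and give an unsampled arm $\hth_t(a)=0$ and $r_t(a)=\infty$. The \emph{leader} of group $g$ maximizes $\UCB_t$ over $\cA^g$, and its \emph{greedy arm} maximizes $\hth_t$ over $\cA^g$. Ties are broken by any rule before the arrival. Almost surely, a sampled arm never ties with another arm in $\hth_t$.

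A \emph{tracking policy} computes a target $\hq_t\in Q(\hth_t)$ from the history before round $t$. When group $g$ arrives, it acts as follows.
\begin{enumerate}
\item Call $a\in\cA^g$ \emph{eligible} if it is the leader of some group and $N^g_t(a)\le\hq_t^g(a)N_t(a)$. If there are eligible arms, pull one of them uniformly at random.
\item If there are none, pull the greedy arm of $g$.
\end{enumerate}
Given a tolerance $\lambda_t\ge0$, let the target be the point of least norm in the compact convex set
\begin{equation}\label{eq:target}
\Bigl\{q\in Q(\hth_t):\ V(q,\hth_t)\ge e^{-\lambda_t}\max_{q'\in Q(\hth_t)}V(q',\hth_t)\Bigr\}.
\end{equation}
The choice $\lambda_t=0$ gives $\hq_t=q_*(\hth_t)$, and this is the policy PF-UCB of \citet{BF}. We write PF-UCB$^+$ for the choice $\lambda_t=(1+\min_aN_t(a))^{-1/3}$.

\begin{theorem}\label{thm:main}
Both policies are consistent, and the following hold.
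\begin{enumerate}
\item[(a)] PF-UCB$^+$ has $SW=Y^*$ on every instance. It is therefore a Nash solution.
\item[(b)] PF-UCB has $SW=Y^*$ if $Y^*=-\infty$ or if $q_*(\cdot)$ is continuous at $\theta$. This covers every instance where \eqref{eq:program} has a unique maximizer and, for any sets $\cA^g$, Lebesgue almost every $\theta$.
\end{enumerate}
In both cases, if $Y^*>-\infty$, then $R_T^g/\log T\to C^g(q_*)$ for every group $g$.
\end{theorem}

The hypothesis in (b) cannot be dropped, as we prove in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
There is an instance with six groups and ten arms on which PF-UCB has $SW<Y^*$.
\end{proposition}

The main step toward Theorem~\ref{thm:main} does not involve the objective $V$.

\begin{theorem}\label{thm:track}
Every tracking policy has $R_T=O(\log T)$ and almost surely pulls every arm infinitely often. If its targets converge almost surely to a fixed split $q$, then $R^g_T/\log T\to C^g(q)$ for all $g$.
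\end{theorem}

\subsection{Proof of Theorem~\ref{thm:track}}

Fix $\eps>0$ such that any two means differ by at least $4\eps$. Let $M\ge1$ be the least integer such that $|\bar Y_n(a)-\theta(a)|\le\eps$ for all $a$ and all $n\ge M$. The Gaussian tail bound
\begin{equation}\label{eq:tail}
\Pr\bigl(|\bar Y_n(a)-\theta(a)|\ge x\bigr)\le 2e^{-nx^2/2}
\end{equation}
gives $\Pr(M>m)\le2K\sum_{n\ge m}e^{-n\eps^2/2}$, so $\E M<\infty$. By the Borel--Cantelli lemma, it also gives
\begin{equation}\label{eq:slln}
\bar Y_n(a)-\theta(a)=o(n^{-1/3})\quad\text{almost surely.}
\end{equation}
Call arm $a$ \emph{wide} in round $t$ if $r_t(a)>\eps$. We work with two events:
\[
W_t=\{\text{some leader is wide in round }t\},\qquad
X_t=\{\text{round $t$ uses step 1 or pulls a wide arm}\}.
\]
The first lemma is the pathwise budget for exploration.

\begin{lemma}\label{lem:budget}
There is an integrable random variable $Z$ such that $\sum_{t<T}\one(X_t)\le Z\log T$ for all $T\ge3$.
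\end{lemma}

\begin{proof}
In at most $GK$ rounds does a group pull an arm for the first time. Consider any other step~1 pull, say of $a$ by $g$. Eligibility forces $\hq^g_t(a)>0$, so $\delta(a,\hth_t)>0$. Take a group whose leader is $a$, and let $b$ be its greedy arm. Since $\UCB_t(b)\le\UCB_t(a)$,
\begin{equation}\label{eq:key}
0<\delta(a,\hth_t)\le\hth_t(b)-\hth_t(a)\le r_t(a)-r_t(b).
\end{equation}
In particular, $N_t(b)>N_t(a)$. If $N_t(a)\ge M$ and $a$ were not wide, both estimates would be within $\eps$ of their means, and \eqref{eq:key} would give $|\theta(b)-\theta(a)|\le3\eps$. This contradicts the choice of $\eps$.

Hence, apart from the first pulls, $X_t$ implies $N_t(A_t)<\max\{M,2f(t)/\eps^2\}$. For each arm this happens at most $M+2f(T)/\eps^2$ times before $T$. Since $f(T)\le4\log T$, we may take $Z=K(G+M+8/\eps^2)$.
\end{proof}

The second lemma charges rounds with a wide leader to this budget.

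\begin{lemma}\label{lem:charge}
If $B_t\subseteq W_t$ is determined by the history before round $t$, then $p_{\min}\Pr(B_t)\le\Pr(B_t\cap X_t)$.
\end{lemma}

\begin{proof}
Fix a history with a wide leader $a$. It suffices to find one group whose arrival causes $X_t$. If $N_t(a)=0$ or $\delta(a,\hth_t)>0$, then
\[
\sum_{g\in\cG_a}N^g_t(a)=N_t(a)=\sum_{g\in\cG_a}\hq^g_t(a)N_t(a).
\]
So $a$ is eligible for some group, and that group would use step~1. Otherwise $a$ is the greedy arm of some group, and that group would either use step~1 or pull $a$.
\end{proof}

We apply these two lemmas twice.

\begin{lemma}\label{lem:learn}
Almost surely, every arm is pulled infinitely often, and hence $\hth_t\to\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:slln}, the estimates are bounded on almost every path. If some arm is pulled finitely often, its UCB tends to infinity. So does the UCB of the leader of any group with access to it, and therefore $W_t$ holds for all large $t$. By Fatou's lemma and Lemmas~\ref{lem:budget} and~\ref{lem:charge}, this has probability at most
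\[
\liminf_{T}\frac1T\sum_{t<T}\Pr(W_t)\le\lim_T\frac{\E Z\,\log T}{p_{\min}T}=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:greedy}
The expected number of rounds before $T$ in which step~2 pulls an arm that is suboptimal for the arriving group is $o(\log T)$.
\end{lemma}

\begin{proof}
Let $B_t=W_t\cap\{\|\hth_t-\theta\|_\infty>\eps\}$. By Lemma~\ref{lem:learn}, almost surely only finitely many $B_t$ occur. Lemma~\ref{lem:charge} and dominated convergence, with dominating variable $Z$, give
\[
\frac{p_{\min}}{\log T}\sum_{t<T}\Pr(B_t)\le\E\Bigl[\frac1{\log T}\sum_{t<T}\one(B_t\cap X_t)\Bigr]\longrightarrow0.
\]
We may thus discard the rounds in which $B_t$ occurs. We may also discard those with $N_t(A_t)<M$, since there are at most $KM$ of them.

Suppose that in a remaining round, group $g$ pulls its greedy arm $a$, and that $a$ is not its best arm $a^*$. Then $\|\hth_t-\theta\|_\infty>\eps$. As $B_t$ does not occur, the leader $b$ of $g$ is not wide. Therefore
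\[
\UCB_t(a^*)\le\UCB_t(b)\le\hth_t(b)+\eps\le\hth_t(a)+\eps\le\theta(a)+2\eps\le\theta(a^*)-2\eps .
\]
By \eqref{eq:tail} and a union bound over the value $n$ of $N_t(a^*)$, this has probability at most
\[
\sum_{n\ge1}2\exp\Bigl(-\frac n2\bigl(2\eps+\sqrt{2f(t)/n}\bigr)^2\Bigr)\le2e^{-f(t)}\sum_{n\ge1}e^{-2n\eps^2}=O\Bigl(\frac1{t\log^3t}\Bigr),
\]
which is summable in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Lemmas~\ref{lem:budget}, \ref{lem:learn} and~\ref{lem:greedy} prove the first sentence. In particular, the policy is consistent.

Now suppose $\hq_t\to q$. Fix $g$ and $a$ with $\Delta^g(a)>0$, and let $S_T$ count the step~1 pulls of $a$ by $g$ before round $T$. At each such pull after the first, \eqref{eq:key} gives $r_t(a)\ge\delta(a,\hth_t)>0$. Together with eligibility, this says that
\begin{equation}\label{eq:cap}
N_t(a)\le J(a,\hth_t)f(t)
\qquad\text{and}\qquad
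N^g_t(a)\le\hq^g_t(a)J(a,\hth_t)f(t).
\end{equation}
The means are distinct, so $J(a,\cdot)$ is continuous at $\theta$. Applying \eqref{eq:cap} to the last such pull before $T$ shows that $\limsup_TS_T/\log T\le q^g(a)J(a)$ almost surely. Since $S_T/\log T\le Z$, the reverse Fatou lemma and Lemma~\ref{lem:greedy} yield
\[
\limsup_T\frac{\E N^g_T(a)}{\log T}\le q^g(a)J(a).
\]
For $a\notin\Asub$ the right side is zero. For $a\in\Asub$ the right sides sum over $g\in\cG_a$ to $J(a)$, so Lemma~\ref{lem:LR} forces each ratio to converge to its bound. Multiply by $\Delta^g(a)$ and sum over $a$.
\end{proof}

\begin{remark}[The disagreement point]\label{rem:alone}
The value $D^g$ has not been used in this proof, and can be recovered from it. With a single group there is only one split, so Theorem~\ref{thm:track} gives regret at most $(D^g+o(1))\log T$ over that group's at most $T$ arrivals. The proof of Lemma~\ref{lem:LR} applies unchanged when the other groups are idle, and gives the matching lower bound.
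\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:targets}

Both policies are consistent by Theorem~\ref{thm:track}. If $Y^*=-\infty$, Proposition~\ref{prop:upper} gives $SW=Y^*$. So assume $V(q_*)>0$. By Theorem~\ref{thm:track}, it is enough to show that $\hq_t\to q_*$ almost surely.

For $\vartheta$ near $\theta$ the arms are in the same order. Hence $Q(\vartheta)=Q$, the coefficients in \eqref{eq:program} are smooth in $\vartheta$, and
\begin{equation}\label{eq:lip}
\max_{q\in Q}|V(q,\vartheta)-V(q,\theta)|=O(\|\vartheta-\theta\|).
\end{equation}
It follows that if $\vartheta_n\to\theta$ and $q_n$ maximizes $V(\cdot,\vartheta_n)$ up to a factor $1-o(1)$, then every limit point of $(q_n)$ maximizes $V(\cdot,\theta)$.

(a) By Lemma~\ref{lem:learn} and \eqref{eq:slln}, almost surely $\lambda_t\to0$ and $\|\hth_t-\theta\|=o(\lambda_t)$. By \eqref{eq:lip}, $q_*$ maximizes $V(\cdot,\hth_t)$ up to a factor $1-o(\lambda_t)$. It therefore lies in the set \eqref{eq:target} for all large $t$, and then $\|\hq_t\|\le\|q_*\|$. Every limit point of $(\hq_t)$ is thus a maximizer of norm at most $\|q_*\|$, and so equals $q_*$.

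(b) Continuity and Lemma~\ref{lem:learn} give $\hq_t=q_*(\hth_t)\to q_*$. If the maximizer is unique, continuity follows from the observation after \eqref{eq:lip}. For the claim about almost every $\theta$, we use two general facts \citep[Chapters~2 and~3]{vdD}. A map defined by polynomial inequalities and quantifiers over the reals is semialgebraic, and a semialgebraic map on $\mathbb{R}^K$ is continuous outside a set of dimension less than $K$. The map $q_*(\cdot)$ is defined in this way, because $V$ is piecewise rational. \qed

\section{Regret-Optimal Policies}\label{sec:unfair}

A consistent policy is \emph{regret-optimal} if, on every instance, its $\limsup_T R_T/\log T$ is at most the $\liminf_T R_T/\log T$ of every consistent policy. The original proof of the next theorem analyzes KL-UCB in order to identify the optimal regret. A tracking policy identifies it at once.

\begin{theorem}[\citealp{BF}, Theorem~1]\label{thm:unfair}
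If $\pi$ is regret-optimal and a single group $h$ minimizes $\OPT(\cdot)$, then $\gain^h(\pi)=0$ and $SW(\pi)=-\infty$.
\end{theorem}

\begin{proof}
Consider the target that gives each $a\in\Asub(\hth_t)$ to the lowest-numbered group minimizing $\Delta^g(a,\hth_t)$. It depends only on the order of the estimates, so it is eventually constant. By Theorem~\ref{thm:track}, tracking it gives $R_T/\log T\to\sum_a\delta(a)J(a)$, and $\pi$ does at least as well. Under $\pi$, write
\[
R_T=\sum_a\delta(a)\,\E N_T(a)+\sum_g\sum_{a\in\cA^g}\bigl(\Delta^g(a)-\delta(a)\bigr)\E N^g_T(a).
\]
Lemma~\ref{lem:LR} now forces $\E N_T(a)/\log T\to J(a)$ for $a\in\Asub$, and $\E N_T^g(a)=o(\log T)$ whenever $\Delta^g(a)>\delta(a)$. If $a$ is suboptimal for $h$, then $\Delta^g(a)>\Delta^h(a)=\delta(a)>0$ for every other $g\in\cG_a$. So $\E N_T^h(a)/\log T\to2/\Delta^h(a)^2$, and hence $R^h_T/\log T\to D^h$.
\end{proof}

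\section{Discussion and Conclusion}\label{sec:end}

The sampling rule of PF-UCB learns every mean and has logarithmic regret, whatever targets it is given. The fairness criterion enters only through the limit of the targets. Theorem~\ref{thm:track} therefore applies to any other bargaining solution whose split can be estimated consistently.

Dominated convergence gives no rate. Our error terms are $o(\log T)$, which is all that the welfare depends on, whereas \citet{BF} state $O(\log\log T)$ bounds for several intermediate quantities. We have not treated their price-of-fairness bounds or their linear contextual model. It would be interesting to know whether a similar pathwise budget exists in that model.

\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\textbf{Outline.} We build an instance whose optimal splits form a segment. Group~1 explores only arm $a_1$ at one end, and only arm $a_2$ at the other. The empirical target jumps between the two ends. Pulls cannot be undone, so group~1 sometimes pays for both.

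\subsection{The Instance}

There are six equally likely groups, $i$ and $i'$ for $i=1,2,3$, with indices taken modulo~3. Let
\[
\cA^i=\{a_i,a_{i+1},b_i,o_i\},\qquad \cA^{i'}=\{b_i,z\}.
\]
The means of $a_1,a_2,a_3$ are $0.1,0.2,0.3$, those of $o_1,o_2,o_3$ are $0.4,0.6,0.5$, and $\theta(z)=0.05$. The mean of $b_i$ will be chosen slightly below that of $o_i$. Then $\Asub=\{a_1,a_2,a_3,z\}$.

The primed groups serve only to keep the arms $b_i$ out of $\Asub$. Their factors in $V$ depend only on the split of $z$, and are positive when $q^{i'}(z)$ is proportional to $\Delta^{i'}(z)^{-2}$. The other three factors depend only on $x\in[0,1]^3$, where $q^i(a_i)=x_i$ and $q^{i-1}(a_i)=1-x_i$. We have $J(a_1)=200/9$ and $J(a_2)=J(a_3)=50$, so
\[
C^1=\tfrac{20}3x_1+10(1-x_2),\qquad
C^2=20x_2+15(1-x_3),\qquad
C^3=10x_3+\tfrac{80}9(1-x_1).
\]
The sum $C^1/3+C^2/6+C^3/4$ does not depend on $x$. The vector $(C^1,C^2,C^3)$ is constant exactly along lines of direction $(9,6,8)$. For $0<\eta<1/20$, one such line meets the cube in the segment with ends
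\[
x^-=(0,\ 1-6\eta,\ \tfrac12),\qquad x^+=(9\eta,\ 1,\ \tfrac12+8\eta).
\]
Write $u^i=D^i-C^i$. As $\theta(b_i)\uparrow\theta(o_i)$, the constant $D^i$ increases continuously to infinity. We can therefore choose the $\theta(b_i)$, keeping all means distinct, so that $(u^1,u^2,u^3)=L(3,6,4)$ on this segment for some large $L$. Then $u^1/3+u^2/6+u^3/4=3L$ on the whole cube. By the inequality of arithmetic and geometric means, the optimal $x$ are exactly the points of the segment. Thus $Y^*$ is finite, and every optimal split has $C^1=60\eta$.

If a consistent policy has $SW=Y^*$, then the split in Proposition~\ref{prop:upper} is optimal and all the inequalities there are equalities. It is therefore enough to show that, for small $\eta$, PF-UCB satisfies
\begin{equation}\label{eq:goal}
\liminf_T R^1_T/\log T>60\eta .
\end{equation}

\subsection{The Target Jumps Between the Ends}

For $\vartheta$ near $\theta$, define
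\[
\Phi(\vartheta)=\sum_{i=1}^3\log\frac{\Delta^{i-1}(a_i,\vartheta)}{\Delta^i(a_i,\vartheta)},
\qquad\text{so that}\qquad
\Phi(\theta)=\log\bigl(\tfrac43\cdot\tfrac24\cdot\tfrac32\bigr)=0 .
\]
With all quantities evaluated at $\vartheta$, at any maximizer we have
\[
\frac{\partial\log V}{\partial x_i}=J(a_i)\Bigl(\frac{\Delta^{i-1}(a_i)}{u^{i-1}}-\frac{\Delta^i(a_i)}{u^i}\Bigr).
\]
If all three derivatives are nonpositive, multiplying the three inequalities gives $\Phi(\vartheta)\le0$. So when $\Phi(\vartheta)>0$, some derivative is positive, and the corresponding $x_i$ equals~$1$. By the observation after \eqref{eq:lip}, the maximizers approach the segment as $\vartheta\to\theta$. The only point of the segment with a coordinate equal to~$1$ is $x^+$. Hence the maximizers tend to $x^+$ as $\vartheta\to\theta$ with $\Phi(\vartheta)>0$. In the same way, when $\Phi(\vartheta)<0$ some $x_i$ equals~$0$, and the maximizers tend to $x^-$.

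\subsection{The Sign of $\Phi$ Follows a Brownian Motion}

Fix $a\in\Asub$. The first bound in \eqref{eq:cap} does not require the targets to converge. Together with Lemmas~\ref{lem:budget} and~\ref{lem:greedy} and dominated convergence, it gives $\E(N_T(a)/\log T-J(a))^+\to0$. By Lemma~\ref{lem:LR}, it follows that $N_T(a)/\log T\to J(a)$ in $L^1$. The counts are monotone in time, so, rounding times to integers,
\begin{equation}\label{eq:clock}
\sup_{1/4\le s\le1}\bigl|N_{T^s}(a)/\log T-sJ(a)\bigr|\to0\quad\text{in probability.}
\end{equation}
Donsker's theorem says that the centered partial sums of the rewards of $a_1,a_2,a_3$, with time scaled by $\log T$ and space by $\sqrt{\log T}$, converge in law to independent standard Brownian motions $B_1,B_2,B_3$. The time changes in \eqref{eq:clock} have deterministic limits, so we may compose with them \citep[Section~14]{Bil}. Jointly in $i$, as processes on $[1/4,1]$,
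\[
s\sqrt{\log T}\,\bigl(\hth_{T^s}(a_i)-\theta(a_i)\bigr)\ \Rightarrow\ B_i\bigl(sJ(a_i)\bigr)/J(a_i).
\]
By Lemmas~\ref{lem:budget} and~\ref{lem:learn}, almost surely group $i$ pulls $o_i$ on all but $O(\log t)$ of its arrivals before round $t$. By \eqref{eq:slln}, the error in $\hth_t(o_i)$ is then $o(t^{-1/3})$, which is negligible on this scale. A first-order expansion of $\Phi$ now gives
\begin{equation}\label{eq:bm}
s\sqrt{\log T}\,\Phi(\hth_{T^s})\ \Rightarrow\ \sigma B(s)\qquad\text{on }[1/4,1],
\end{equation}
where $B$ is a standard Brownian motion. Here $\sigma>0$, because $\partial\Phi/\partial\vartheta(a_1)=1/0.3-1/0.4\neq0$ at $\theta$.

\subsection{Group 1 Pays Twice}

For $s\in\{1/2,1\}$, let $I_s=[(1-10\eta)s,s]$, and call the rounds $t$ with $\log t/\log T\in I_s$ \emph{window} $s$. Below, $o(1)$ denotes terms that tend to zero in probability. With probability tending to one, all greedy arms are correct in both windows, so $a_1$ and $a_2$ are pulled there only in step~1.

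Suppose $\Phi(\hth_t)>0$ throughout window $s$. Then $\hq_t^3(a_1)=1-9\eta+o(1)$ uniformly in the window. There are two cases.
\begin{itemize}
\item Group~3 does not pull $a_1$ in the window. Then group~1 makes all the pulls of $a_1$ there, and by \eqref{eq:clock} these number $(10\eta+o(1))sJ(a_1)\log T$.
\item Group~3 does pull $a_1$ in the window. Eligibility at its last such pull gives $N^3_{T^s}(a_1)\le1+(1-9\eta+o(1))N_{T^s}(a_1)$.
\end{itemize}
In both cases $N^1_T(a_1)\ge(9\eta-o(1))sJ(a_1)\log T$, that is,
\[
\Delta^1(a_1)N^1_T(a_1)\ge(60\eta s-o(1))\log T .
\]
If instead $\Phi(\hth_t)<0$ throughout the window, then $\hq^2_t(a_2)=1-6\eta+o(1)$. The same argument, with group~2 and arm $a_2$, gives
\[
\Delta^1(a_2)N^1_T(a_2)\ge(60\eta s-o(1))\log T .
\]
So group~1 pays at least $(60\eta-o(1))\log T$ if the sign is constant in window~$1$. It pays a further $(30\eta-o(1))\log T$, on the other arm, if the opposite sign holds throughout window~$1/2$.

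Let $E_1$ be the event that $B$ has no zero in $I_1$. Let $E_2\subseteq E_1$ be the event that, in addition, $B$ has the opposite sign throughout $I_{1/2}$. These are open conditions on a continuous path, so \eqref{eq:bm} and the portmanteau theorem give
\[
\liminf_T\frac{R_T^1}{\log T}\ge60\eta\Bigl(\Pr(E_1)+\tfrac12\Pr(E_2)\Bigr).
\]
The two probabilities depend only on $\eta$. As $\eta\downarrow0$, they tend to $1$ and to $\Pr(B(1/2)B(1)<0)=1/4$, respectively. The factor in parentheses thus tends to $9/8$, and \eqref{eq:goal} holds for all sufficiently small $\eta$. \qed

\end{document}
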